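# OPTIMAL MULTI-TASK LEARNING WITH UNKNOWN TASK COVARIANCES: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random matrix theory predicts the error of given multitask learning algorithms and thereby allows one to tune them. When the tasks have different and unknown covariances, it has left open how well the best algorithm can do.

We consider $k$ Gaussian classification tasks in dimension $p$, with $n$ samples in total and arbitrary, non-commuting covariances of condition number at most $\kappa$. The benchmark is an oracle that knows all means and covariances up to one common rotation. If $n(\kappa-1)^2/p$ tends to a limit below one, we determine the asymptotic error of the oracle, and we attain it on every problem with a hyperparameter-free least square classifier running in nearly linear time. If the limit exceeds one and $k\ge2$, no algorithm matches the oracle on every problem.

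***Index Terms*—** Multitask Learning, Transfer Learning, Random Matrix Theory, Phase Transition.

## 1. INTRODUCTION

A multitask learning (MTL) algorithm must decide how the data of one task are to be used in another. Regularized MTL [1] does so through a penalty tying the separating hyperplanes together. Tiomoko, Louart and Couillet [2] analyzed its least square version (MTL-LSSVM) for large dimensional data with task-dependent covariances, tuned the penalty, and pointed to the best way of relating tasks as an open problem.

The problem has since been answered for isotropic tasks. Optimizing the labels removes negative transfer [3], and the method of [4] reaches the Bayes risk that Nguyen and Couillet [5] derived by the cavity method. For task-dependent covariances, exact errors are known for particular families of algorithms, such as parameter sharing [3, 6] and weighted sums of single-task discriminants [7, 8]. To our knowledge, no matching bound over all algorithms was available.

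The obstacle is non-commutativity. A rotation-equivariant estimator built from one sample covariance matrix can only modify its eigenvalues, which is the starting point of optimal shrinkage [9] and of its approximation by polynomials [10]. Several matrices allow no such reduction. The posterior distribution is then a multi-matrix model, and the existing descriptions of such models by non-commutative polynomials require a small interaction [11] or a convex one [12].

This article compares algorithms with an oracle that knows the entire problem up to a rotation, and hence knows exactly how the tasks are related. With $c=\lim n/p$, we prove the following.

- If $c(\kappa-1)^2<1$, it is optimal to relate the tasks through products of their sample covariances applied to their sample means. An explicit algorithm of this form matches the oracle uniformly over all problems (Theorem 1).
- If $c(\kappa-1)^2>1$ and $k\ge2$, no algorithm does so, whatever its running time (Theorem 2).

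The threshold depends neither on the number of tasks nor on how the samples are divided among them. It coincides with the Baik–Ben Arous–Péché threshold [13] for a single covariance spike, although the covariances here have arbitrary spectra and eigenvectors. The main tool is a polynomial approximation theorem in a Fock space (Lemma 3).

Section 2 defines the model, the oracle and the algorithm. Section 3 proves and discusses the two theorems. Section 4 evaluates the optimal error in two examples.

**Notation.** $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $[A,B]=AB-BA$. We write $Q(t)=\mathbb P(\mathcal N(0,1)>t)$. The Wick (Hermite) ordering of a polynomial $\pi$ in centered Gaussian variables is ${:}\pi{:}$.

## 2. SETTING AND ASSUMPTIONS

The training set $X$ contains $n_i$ independent labelled samples from task $i$, for $1\le i\le k$. Task 1 is the target.

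**Assumption 1** (Distribution of $X$)**.** *In task $i$, the label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu_i,\Sigma_i)$. The parameter $\theta=(\mu_i,\Sigma_i)_{i\le k}$ lies in the set $\Theta_p$ defined by $\|\mu_i\|\le L$ and $I_p\preceq\Sigma_i\preceq\kappa I_p$.*

**Assumption 2** (Growth Rate)**.** *The constants $k$, $\kappa\ge1$ and $L>0$ are fixed, and $n_i/p\to c_i\in(0,\infty)$ as $p\to\infty$. We set $c=\sum_ic_i$.*

A classifier is a measurable function $\varphi(X,x)\in[0,1]$, the probability of answering $+1$ at a test point $x$ of task 1. Its error probability is $\mathcal E(\varphi,\theta)$. For $U$ orthogonal, let $U\theta=(U\mu_i,U\Sigma_iU^{\mathsf T})_i$. The *oracle error* and the *regret* are
$$\mathcal E^*(\theta)=\inf_\varphi\sup_U\mathcal E(\varphi,U\theta),\qquad \mathcal R_p(\varphi)=\sup_{\theta\in\Theta_p}\big(\mathcal E(\varphi,\theta)-\mathcal E^*(\theta)\big).$$
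Call a function of $(X,x)$ *invariant* if it is unchanged when all feature vectors undergo the same orthogonal map. Averaging $\varphi$ over the Haar measure gives
$$\mathcal E^*(\theta)=\inf_\varphi\int\mathcal E(\varphi,U\theta)\,dU=\inf_{\varphi\text{ invariant}}\mathcal E(\varphi,\theta).\tag{1}$$

The proposed classifier $\hat\varphi$ is the following.

1. Set aside $\lceil\sqrt p\,\rceil$ target samples. From the other samples, compute the mean $\hat\mu_i$ and the sample covariance $S_i$ of the vectors $yx$ of each task.
2. With $\ell=\lceil\log\log p\rceil$, form
$$\mathcal V_\ell=\operatorname{span}\{S_{i_1}\cdots S_{i_r}\hat\mu_j:\ 0\le r\le\ell,\ 1\le i_1,\dots,i_r,j\le k\}.$$
3. Let $\hat v\in\mathcal V_\ell$ minimize $\sum(y-v^{\mathsf T}x)^2$ over the samples set aside, and predict $\operatorname{sign}(\hat v^{\mathsf T}x)$.

The dimension of $\mathcal V_\ell$ is at most a power of $\log p$, so the cost is $np$ times a power of $\log p$. For one task, $\mathcal V_\ell$ is the Krylov space of partial least squares [14].

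For the analysis, multiply each training vector by its label and apply an orthogonal transformation across the samples of each task. The labels are then independent of everything else and can be averaged out. What remains are independent vectors
$$x_a\sim\mathcal N(0,\Sigma_i)\ \ (a\in I_i,\ |I_i|=n_i-1),\qquad x_{(j)}=\sqrt{n_j}\,\hat\mu_j\sim\mathcal N(\sqrt{n_j}\,\mu_j,\Sigma_j),$$
with $S_i=|I_i|^{-1}\sum_{a\in I_i}x_ax_a^{\mathsf T}$. We add a test point $x_0\sim\mathcal N(t\mu_1,\Sigma_1)$, where $t\in[-1,1]$, and denote expectation by $\mathbb E_t$. For each of these vectors, write its law as $\mathcal N(\nu_a,C_a)$ and put
$$\gamma_a=C_a^{-1/2}(x_a-\nu_a),\qquad s_a=C_a^{-1}(x_a-\nu_a).$$

## 3. MAIN RESULT

### 3.1. Optimal asymptotic classification error

Let $\mathcal B$ be the algebra of real non-commutative polynomials in the symbols $\Sigma_i^{\pm1/2}$. A sequence $\theta_p\in\Theta_p$ is *convergent* if
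$$\tau(b)=\lim p^{-1}\operatorname{tr}b\qquad\text{and}\qquad\lim\mu_i^{\mathsf T}b\mu_j$$
exist for all $b\in\mathcal B$ and all $i,j$. Every sequence has a convergent subsequence. Fix a convergent sequence.

Let $\mathsf B$ be the Hilbert space obtained from $\mathcal B$ with the inner product $\tau(b^{\mathsf T}b')$. Let $\mathsf M$ be the one obtained from the vectors $b\mu_j$ with their limiting inner products. As in free probability [15], we form a Fock space,
$$H=\bigoplus_{r\ge0}(\mathsf B\otimes\mathbb R^k)^{\otimes r}\otimes\big(\mathsf M\oplus(\mathsf B\otimes\mathbb R^k)\big).$$
Its elementary tensors are written as *words* $b_0z_{i_1}b_1\cdots b_{r-1}z_{i_r}e$ of *degree* $r$, ending in $e=b\mu_j$ or $e=bg_j$. The algebra $\mathcal B$ acts boundedly on the leftmost factor, and $1\preceq\Sigma_i\preceq\kappa$. Prefixing the letter $z_i$ is an isometry. Its adjoint vanishes in degree zero and satisfies $z_i^*bz_l=\delta_{il}\tau(b)$.

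Define
$$\bar z_i=\Sigma_i^{1/2}z_i\Sigma_i^{1/2},\quad\tilde z_i=\Sigma_i^{-1/2}z_i\Sigma_i^{-1/2},\quad\partial_i=\tilde z_i^{\,*},\quad\bar g_j=\Sigma_j^{1/2}g_j,\quad\tilde g_j=\Sigma_j^{-1/2}g_j,$$
$$\Delta_i=\sqrt{c_i}\,(\Sigma_i-\sqrt\kappa),\qquad T_i=\Delta_i+\bar z_i,\qquad m_j=\sqrt{c_j}\,\mu_j+\bar g_j.$$
Then
$$\partial_ibT_l=\partial_ib\Delta_l+\delta_{il}\tau(b),\qquad\partial_ibm_j=0.\tag{2}$$
Let $P_\ell$ be the span of the vectors $T_{i_1}\cdots T_{i_r}m_j$ with $r\le\ell$, and let $P$ be the closure of $\bigcup_\ell P_\ell$. By (2), $\partial_ibP_\ell\subset P_{\ell-1}$. The optimal error will be expressed through
$$q=\max_{w\in P}\big(2\langle\mu_1,w\rangle-\langle w,\Sigma_1w\rangle\big).\tag{3}$$

To a word $w$ we associate a random vector $W(w)\in\mathbb R^p$ by substituting
$$z_i\mapsto(p|I_i|)^{-1/2}\sum_{a\in I_i}\gamma_a\gamma_a^{\mathsf T},\qquad g_j\mapsto p^{-1/2}\gamma_{(j)},\tag{4}$$
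and Wick ordering the result. We extend $W$ linearly.

**Lemma 1** (Deterministic equivalents)**.** *For all words $w,w'$, we have $W(w)^{\mathsf T}W(w')\to\langle w,w'\rangle$ in $L^2$. For fixed $\ell$ and $w\in P_\ell$, some combination $\hat w$ of the vectors spanning $\mathcal V_\ell$, with deterministic coefficients, satisfies $\hat w-W(w)\to0$ in $L^2$.*

*Proof.* We describe Wick polynomials by diagrams. A *leg* is an occurrence of some $\gamma_a$, or the coordinate index of a vector-valued expression. Each leg is either joined to another leg through a matrix of bounded norm, called an *edge*, or multiplied with a bounded deterministic vector. The $L^2$ norm of a Wick polynomial of fixed degree is at most a constant times the Euclidean norm of its coefficient tensor, and all its moments are comparable [16]. Hence
$$\text{a diagram with }E\text{ edges and }N\text{ summed sample indices is }O(p^{(E+N)/2}).\tag{5}$$
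A closed loop (a trace), or a summed index carried by no leg, contributes a factor $O(p)$ instead. In particular $W(w)=O(1)$.

Let $Z_i=(p|I_i|)^{-1/2}\sum_{a\in I_i}(\gamma_a\gamma_a^{\mathsf T}-I_p)$. We claim that, in all moments,
$$Z_iW(w)=W(\mathsf Z_iw)+o(1),\qquad\mathsf Z_i=z_i+z_i^*+c_i^{-1/2}z_iz_i^*.\tag{6}$$
By Wick's formula, the left side is a sum over the ways of contracting zero, one or two legs of $Z_i$ with legs of $W(w)$. The uncontracted term is $W(z_iw)$.

Each contraction removes one edge. The left leg of $Z_i$ is joined to the coordinate index, so the only possible loop arises when its right leg is contracted with the first Gaussian leg of $w$. This produces $\operatorname{tr}b_0$.

A single contraction also removes one sample index. It is therefore $O(p^{-1})$ unless it creates this loop, in which case it gives the term $c_i^{-1/2}z_iz_i^*w$. A double contraction with two different letters removes two edges and two indices, and is $O(p^{-1})$ even with the loop. A double contraction with one letter is $O(p^{-1})$ without the loop, and gives $z_i^*w$ with it. This proves (6).

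The first assertion is immediate if both words have degree zero. If only $w$ has degree zero, then $W(w)^{\mathsf T}W(w')=O(p^{-1/2})$ by (5): compared with $W(w')$, it has one edge fewer or an extra factor $p^{-1/2}$, and no loop can form. The general case follows by induction on the degree of $w$. Indeed, $bz_iw''$ equals $b\mathsf Z_iw''$ up to words of lower degree, and (6) allows us to move $b\mathsf Z_i$ across the inner product, since $Z_i$ and $\mathsf Z_i$ are self-adjoint.

Finally, $\hat\mu_j=c_j^{-1/2}W(m_j)+o(1)$, and $\|S_i\|$ has bounded moments. By (6), multiplication by $S_i$ corresponds to
$$\Sigma_i^{1/2}(1+c_i^{-1/2}\mathsf Z_i)\Sigma_i^{1/2}=(\sqrt\kappa+c_i^{-1/2}T_i)(1+c_i^{-1/2}\partial_i\Sigma_i).$$
This operator maps $w\in P_\ell$ to $c_i^{-1/2}T_iw$ plus an element of $P_\ell$. The second assertion follows by induction on $\ell$. ∎

We now translate rotation invariance into equations in $H$. A *tail* of $\zeta\in H$ is its image under a finite, possibly empty, product of operators $\partial_ib$ with $b\in\mathcal B$. Let $K$ be the set of $\zeta$ whose tails $\eta$ all satisfy
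$$\tau(b)\eta+\sum_i\partial_i\Delta_ib\eta=\sum_iT_i\partial_ib\eta+\sum_j\langle b\eta,\tilde g_j\rangle m_j\qquad\text{for all }b\in\mathcal B.\tag{7}$$
It is a closed subspace, stable under every $\partial_ib$. The relations (7) are Schwinger–Dyson equations (compare [11]). They are also akin to the compatibility conditions on the Taylor coefficients of a non-commutative function [17].

**Lemma 2** (Invariant statistics)**.** *Let $\psi_p$ be invariant with $|\psi_p|\le1$, and let $t_p\in[-1,1]$. Along a subsequence, there is $\zeta\in K$ with $\|\zeta\|\le1$ such that, for every word $w$,*
$$\mathbb E_{t_p}[\psi_p\,s_0^{\mathsf T}W(w)]\to\langle\zeta,w\rangle .$$

*Proof.* For every combination $w$ of words, $\mathbb E|s_0^{\mathsf T}W(w)|^2\le\mathbb E\|W(w)\|^2\to\|w\|^2$. A diagonal extraction and the Riesz theorem give $\zeta\in H$ with $\|\zeta\|\le1$. We must show that $\zeta\in K$.

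View $F=\mathbb E\psi_p$ as a smooth function of all the parameters $(\nu_a,C_a)$. It is rotation invariant. Differentiate along $U=e^{\epsilon A}$ with $A$ antisymmetric, and use the heat equation to express derivatives in $C_a$ through $\nabla_a=\nabla_{\nu_a}$. This gives
$$\sum_a\big(\nabla_a^{\mathsf T}AC_a\nabla_aF+(A\nu_a)^{\mathsf T}\nabla_aF\big)=0.$$
For any polynomial $\pi$ we have $\pi(\nabla)F=\mathbb E[\psi_p\,{:}\pi(s){:}]$. Applying $\pi(\nabla)$ to the last identity yields
$$\mathbb E\Big[\psi_p\ {:}\sum_a\big(\pi\,s_a^{\mathsf T}AC_as_a+\pi\,s_a^{\mathsf T}A\nu_a+s_a^{\mathsf T}A\nabla_{s_a}\pi\big){:}\Big]=0.\tag{8}$$

Fix $b\in\mathcal B$, a word $v$, and a possibly empty product $h=b_0\tilde z_{i_1}\cdots b_{r-1}\tilde z_{i_r}$. Through (4), regard $v$ and $u=(s_0^{\mathsf T}hb)^{\mathsf T}$ as vector-valued polynomials in the $s_a$. In (8), take $\pi=u_\alpha v_\beta$ and $A=E_{\alpha\beta}-E_{\beta\alpha}$, where the $E_{\alpha\beta}$ are the matrix units. Sum over $\alpha,\beta\le p$. We use (5) to compare each resulting diagram with ${:}u^{\mathsf T}v{:}=O(1)$.

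*The first term* is $\sum_au^{\mathsf T}[s_as_a^{\mathsf T},C_a]v$. The indices in $I_i$ contribute $(p+o(p))\,u^{\mathsf T}[\tilde z_i,\Delta_i]v$. Each of the other $k+1$ indices adds one edge and no summed index, so it contributes $O(\sqrt p)$.

*The second term* is $\sum_a\big((u^{\mathsf T}s_a)(\nu_a^{\mathsf T}v)-(u^{\mathsf T}\nu_a)(s_a^{\mathsf T}v)\big)$. Only $k+1$ of the $\nu_a$ can be nonzero. The number of edges is unchanged, which gives $O(\|\nu_a\|)=O(\sqrt p)$, except in the first product when $v$ is deterministic. In that case the index $0$ still gives $O(\sqrt p)$. Up to $o(p)$, the term is thus $p\sum_j\sqrt{c_j}\langle\mu_j,v\rangle u^{\mathsf T}\tilde g_j$.

*The third term* is a sum over the leg $s$ that is differentiated. If this leg is in $u$, write $u=Ms$; it contributes $s^{\mathsf T}Mv-(\operatorname{tr}M)s^{\mathsf T}v$. If it is in $v=Ms$, it contributes $(\operatorname{tr}M)u^{\mathsf T}s-s^{\mathsf T}Mu$. These diagrams have as many edges and indices as $u^{\mathsf T}v$, so they are $O(1)$ unless $\operatorname{tr}M$ closes a loop. This happens only for the leg of $u$ adjacent to $b$ and for the first Gaussian leg of $v$. Up to $o(p)$, these two contribute $-p\tau(b)s_0^{\mathsf T}hv$ and $p\,u^{\mathsf T}\Pi v$, where
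$$\Pi v=\sum_i\tilde z_i\bar z_i^{\,*}v+\sum_j\langle\bar g_j,v\rangle\tilde g_j.$$

Dividing by $p$ and passing to the limit, we find that $\eta=h^*\zeta$ satisfies
$$\Big\langle b^{\mathsf T}\eta,\ \sum_i[\tilde z_i,\Delta_i]v+\sum_j\sqrt{c_j}\langle\mu_j,v\rangle\tilde g_j+\Pi v\Big\rangle=\tau(b)\langle\eta,v\rangle$$
for every word $v$. Taking adjoints gives (7) for $b^{\mathsf T}$. Every tail of $\zeta$ is of the form $h^*\zeta$, so $\zeta\in K$. ∎

The next lemma is the heart of the argument. It says that, below the threshold, all solutions of (7) are limits of polynomials. We adapt the classical approximation of an analytic function $f(z)$ by its dilations $f(tz)$. The use of backward shifts to bound the dilations is in the spirit of Littlewood's subordination principle and of its Fock space version [18].

**Lemma 3** (Polynomial approximation)**.** *If $c(\kappa-1)^2<1$, then $K=P$.*

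*Proof.* Each $m_j$ satisfies (7). By (2), relation (7) for the pair $(T_l\eta,b)$ reduces to (7) for $(\eta,b\Delta_l)$. As $P$ is stable under tails, $P\subset K$.

For the converse, set $\beta=\sqrt c\,(\kappa-1)<1$ and $\sigma=\sqrt c\,(\sqrt\kappa-1)$. Since $\sigma(1+\sqrt\kappa)=\beta$, and $|x-\sqrt\kappa|/\sqrt x\le\sqrt\kappa-1$ on $[1,\kappa]$, we have $\sigma<1$ and
$$\sum_i\|\Delta_i\Sigma_i^{-1/2}\|^2\le\sigma^2,\qquad\frac{\sqrt\kappa\,\sigma}{1-\sigma}<1.\tag{9}$$
Fix an orthonormal basis $(e_l)$ of $\mathsf B$ consisting of elements of $\mathcal B$. Note that
$$z_i^*bK\subset\Sigma_i^{1/2}K\qquad(b\in\mathcal B).\tag{10}$$

*Step 1: removing the means.* Write $\eta=\eta^\mu+\eta^g$ according to how the words end, and let a subscript $r$ denote the component of degree $r$. For $\eta\in K$, project (7) with $b=1$ onto $\mathsf M$:
$$\eta_0^\mu=\sum_i[\Delta_i,\partial_i]\eta_1^\mu+\sum_j\sqrt{c_j}\langle\eta_0^g,\tilde g_j\rangle\mu_j.$$
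The operator $[\Delta_i,\partial_i]$ acts only on the $i$-th copy of $\mathsf B\otimes\mathsf M$, where it equals
$$\sqrt{c_i}\,(\tau\otimes1)\big(\Sigma_i^{-1/2}\otimes\Sigma_i^{1/2}-\Sigma_i^{1/2}\otimes\Sigma_i^{-1/2}\big).$$
Its norm is at most $\sqrt{c_i}(\kappa-1)/\sqrt\kappa$. Thus $\|\eta_0^\mu\|\le\beta\kappa^{-1/2}\|\eta_1^\mu\|+C\|\eta_0^g\|$ on $K$. Since $1\preceq\Sigma_i^{1/2}\preceq\sqrt\kappa$, it follows that
$$\|\xi_0^\mu\|\le\beta\|\xi_1^\mu\|+C'\|\xi_0^g\|\qquad\text{for }\xi\in K\text{ and for }\xi\in\Sigma_i^{1/2}K.$$
By (10), this applies to $\xi=z_{i_r}^*e_{l_r}^{\mathsf T}\cdots z_{i_1}^*e_{l_1}^{\mathsf T}\eta$. Taking the $\ell^2$ norm over all indices gives $\|\eta_r^\mu\|\le\beta\|\eta_{r+1}^\mu\|+C'\|\eta_r^g\|$. Taking it over $r$ as well gives
$$\|\eta^\mu\|\le C'(1-\beta)^{-1}\|\eta^g\|\qquad(\eta\in K).$$
So $\eta\mapsto\eta^g$ is injective on $K$ and maps $K$ and $P$ onto closed subspaces $K^g$ and $P^g$. It suffices to prove $K^g\subset P^g$. This projection commutes with $\mathcal B$, $z_i$ and $z_i^*$. Hence $K^g$ is stable under tails, satisfies (10), and satisfies (7) with $\bar g_j$ in place of $m_j$.

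*Step 2: backward shifts.* The operators $\Delta_i\tilde z_i$ have orthogonal ranges, so $\|\sum_i\partial_i\Delta_i\|\le\sigma<1$ by (9). Therefore $1+\sum_i\partial_i\Delta_i$ is invertible on $K^g$. Relation (7) with $b=1$ then provides bounded linear maps $\alpha_j:K^g\to\mathbb R$ and $A_i:K^g\to K^g$ such that
$$\eta=J\eta+\sum_i\Delta_iA_i\eta,\qquad\text{where}\quad J\eta=\sum_j\alpha_j(\eta)\bar g_j+\sum_i\bar z_iA_i\eta.\tag{11}$$
Let $\Phi\eta=\big((\alpha_j(\eta))_j,(\Sigma_i^{1/2}A_i\eta)_i\big)\in\mathbb R^k\oplus H^k$. We have $\|J\eta\|\ge\|\Phi\eta\|$ because $\tau(\Sigma_i)\ge1$, and $\|\sum_i\Delta_iA_i\eta\|\le\sigma\|\Phi\eta\|$ by (9). Hence $\|\Phi\|\le1/(1-\sigma)$.

*Step 3: a strict contraction.* Let $\mathcal L$ be the closed span of the vectors $b\bar g_j$ and $b\bar z_i\eta$ with $\eta\in K^g$. That is,
$$\mathcal L=\mathsf B\otimes\Big(\mathbb R^k\oplus\bigoplus_i\Sigma_i^{1/2}K^g\Big).$$
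It is stable under $\mathcal B$. It contains $K^g$, as one sees by expanding the leftmost factor in the basis $(e_l)$ and using (10). Define $\Gamma$ on $\mathcal L$ by
$$\Gamma(b\bar g_j)=0,\qquad\Gamma(b\bar z_i\eta)=b\Delta_iJ\eta.$$
The vector $b\bar z_i\eta$ is the tensor $b\Sigma_i^{1/2}\otimes\Sigma_i^{1/2}\eta$ in the $i$-th summand. So $\Gamma$ is the composition of four bounded maps:

1. Discard degree zero and apply $1\otimes\Sigma_i^{-1/2}$ to the $i$-th summand (norm at most $1$).
2. Multiply the first factor on the right by $\Sigma_i^{-1/2}\Delta_i$ and sum over $i$ (norm at most $\sigma$).
3. Apply $1\otimes\Phi$ (norm at most $1/(1-\sigma)$).
4. In the summands of $g_l$ and $z_l$, multiply the first factor on the right by $\Sigma_l^{1/2}$ (norm at most $\sqrt\kappa$).

Thus $\Gamma$ is well defined and commutes with $\mathcal B$, and $\|\Gamma\|<1$ by (9).

Let $\Xi=1-\Gamma-J$ on $K^g$. By (11), $\Gamma\eta=\sum_i\Delta_i(J+\Gamma)A_i\eta$, whence $\Xi\eta=\sum_i\Delta_i\Xi A_i\eta$. This gives $\|\Xi\|\le\sqrt\kappa\,\sigma(1-\sigma)^{-1}\|\Xi\|$, so $\Xi=0$:
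$$(1-\Gamma)\eta=J\eta\qquad(\eta\in K^g).\tag{12}$$

*Step 4: dilations.* For $t\in[0,1]$ let $V_t=(1-t\Gamma)^{-1}(1-\Gamma)$. For $\xi\in\mathcal L$,
$$\|(1-t\Gamma)\xi\|^2-t^2\|(1-\Gamma)\xi\|^2=(1-t^2)\|\xi\|^2-2t(1-t)\langle\xi,\Gamma\xi\rangle\ge(1-t)^2\|\xi\|^2.$$
Hence $t\|V_t\|<1$ for every $t<1$.

Consider the Banach space of bounded maps $D:\mathcal L\to H$ that commute with $\mathcal B$. For such a map, define $D^\sharp(bg_j)=0$ and $D^\sharp(bz_i\xi)=bz_iD\xi$ for $\xi\in\Sigma_i^{1/2}K^g$. Then $D^\sharp$ lies in the same space and $\|D^\sharp\|\le\|D\|$. Let $\Pi_r$ be the projection onto degree $r$. For $t\in[0,1)$, the equation
$$D_t=(\Pi_0+tD_t^\sharp)V_t\tag{13}$$
is the fixed point equation of an affine strict contraction. It has a unique solution, which is real-analytic in $t$. Since $\|\Pi_0+tD^\sharp\|\le\max(1,t\|D\|)$, the contraction preserves the ball of radius $\|V_t\|$. So $\|D_t\|\le\|V_t\|$ is bounded uniformly in $t$.

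As $t\to1$, $V_t\to1$ in norm. By (13), $\Pi_0D_t=\Pi_0V_t$ and $\Pi_{r+1}D_t=t(\Pi_rD_t)^\sharp V_t$. Induction gives $\Pi_rD_t\to\Pi_r$ for each $r$, so $D_t\eta\to\eta$ weakly.

Now let $\eta\in K^g$. By (12), $V_t\eta=(1-t\Gamma)^{-1}J\eta=J\eta+t\sum_i\Delta_iV_tA_i\eta$. Inserting this in (13) gives
$$D_t\eta=\sum_j\alpha_j(\eta)\bar g_j+t\sum_iT_iD_tA_i\eta.$$
For small $t$, iterating this identity expresses $D_t\eta$ as a norm-convergent series in $P^g$. So if $\xi\perp P^g$, the analytic function $t\mapsto\langle D_t\eta,\xi\rangle$ vanishes near $0$, and therefore on $[0,1)$. Letting $t\to1$ gives $\langle\eta,\xi\rangle=0$. Thus $\eta\in P^g$. ∎

The three lemmas lead to the main theorem.

**Theorem 1.** *Under Assumptions 1–2, suppose that $c(\kappa-1)^2<1$. Along every convergent sequence $\theta_p\in\Theta_p$,*
$$\lim\mathcal E^*(\theta_p)=\lim\mathcal E(\hat\varphi,\theta_p)=Q(\sqrt q),$$
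*with $q$ given by (3). Consequently $\mathcal R_p(\hat\varphi)\to0$.*

*Proof.* Since $\hat\varphi$ is invariant, $\mathcal E^*(\theta_p)\le\mathcal E(\hat\varphi,\theta_p)$. It suffices to bound the latter from above and the former from below. The claim on the regret then follows by extracting convergent subsequences from a sequence of nearly worst parameters.

*Upper bound.* Setting aside $o(p)$ samples does not change $c_1$. Let $q_p$ be the maximum of $2\mu_1^{\mathsf T}v-v^{\mathsf T}\Sigma_1v$ over $\mathcal V_\ell$, attained at $v_p$. Since $\ell\to\infty$, Lemma 1 gives $q_p\ge q-o_{\mathbb P}(1)$.

Given the retained samples, the samples set aside have Gaussian coordinates in $\mathcal V_\ell$, with bounded mean and with covariance between $I$ and $\kappa I$. Their number is much larger than $(\dim\mathcal V_\ell)^2$, so their empirical first and second moments are consistent in norm. The Sherman–Morrison formula then gives $\hat v=v_p/(1+q_p)+o_{\mathbb P}(1)$.

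The conditional error is $Q\big(\mu_1^{\mathsf T}\hat v/\|\Sigma_1^{1/2}\hat v\|\big)$. The argument of $Q$ is always at most $\sqrt{q_p}$ in absolute value. For each fixed $\epsilon>0$, it equals $\sqrt{q_p}+o_{\mathbb P}(1)$ on the event $q_p\ge\epsilon$. Hence $\limsup\mathcal E(\hat\varphi,\theta_p)\le Q(\sqrt q)$.

*Lower bound.* Let $w_*$ attain (3). Then $\mu_1-\Sigma_1w_*\perp P$ and $q=\langle\mu_1,w_*\rangle=\langle w_*,\Sigma_1w_*\rangle$. Choose $w\in\bigcup_\ell P_\ell$ with $\|w-w_*\|\le\epsilon$, and take $\hat w$ from Lemma 1. By Lemma 3, every $\zeta$ produced by Lemma 2 lies in $P$. Therefore
$$|\langle\zeta,\mu_1-\Sigma_1w\rangle|=|\langle\zeta,\Sigma_1(w_*-w)\rangle|\le\kappa\epsilon.$$
Letting $\epsilon\to0$ slowly with $p$, we obtain rotation-equivariant functions $\hat w_p$ of the training set such that $\mu_1^{\mathsf T}\hat w_p\to q$ and $\hat w_p^{\mathsf T}\Sigma_1\hat w_p\to q$ in $L^1$, and
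$$\sup_{|t|\le1}\ \sup_{\psi\text{ invariant},\,|\psi|\le1}\big|\mathbb E_t[\psi\,s_0^{\mathsf T}(\mu_1-\Sigma_1\hat w_p)]\big|\to0.\tag{14}$$

The statistic $Y=x_0^{\mathsf T}\hat w_p$ is invariant. Fix $M$, and let $\chi$ be invariant, bounded uniformly in $p$, and zero when $|Y|>M$. Differentiating the density of $x_0$ gives
$$\frac d{dt}\mathbb E_t\big[\chi e^{-tY+t^2q/2}\big]=\mathbb E_t\Big[\chi e^{-tY+t^2q/2}\big(s_0^{\mathsf T}(\mu_1-\Sigma_1\hat w_p)+t(q-\mu_1^{\mathsf T}\hat w_p)\big)\Big].$$
By (14), this tends to zero uniformly in $t$. Thus $\mathbb E_{\pm1}[\chi e^{\mp Y+q/2}]=\mathbb E_0\chi+o(1)$.

For an invariant classifier $\varphi$, apply this at $t=1$ with $\chi=(1-\varphi)e^{Y-q/2}1_{|Y|\le M}$, and at $t=-1$ with $\chi=\varphi e^{-Y-q/2}1_{|Y|\le M}$. Uniformly in $\varphi$,
$$\mathcal E(\varphi,\theta_p)=\tfrac12\mathbb E_1[1-\varphi]+\tfrac12\mathbb E_{-1}\varphi\ge\tfrac12\mathbb E_0\big[e^{-|Y|-q/2}1_{|Y|\le M}\big]-o(1).$$
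For $t=0$, $Y$ converges in law to $\mathcal N(0,q)$. Letting $p\to\infty$ and then $M\to\infty$, the right side tends to $Q(\sqrt q)$. We conclude by (1). ∎

### 3.2. Sharpness of the threshold

Above the threshold, we construct covariances from which the oracle can partly recover the rotation. We need a pair of matrices with which only nearly scalar matrices nearly commute. This is a weak form of the quantum expander property [19], and we include a proof.

**Lemma 4** (Rigid pairs)**.** *There are an integer $m$ and $\epsilon_0>0$ with the following property. For every large multiple $r$ of $m$, there are symmetric $r\times r$ matrices $0\preceq R_1,R_2\preceq I$ such that every orthogonal $O$ with $\max_i\|[O,R_i]\|_F\le\epsilon_0\sqrt r$ satisfies $|\operatorname{tr}O|\ge r/2$.*

*Proof.* Let $r=md$, and let $G_1,\dots,G_m$ be independent $d\times d$ GOE matrices with off-diagonal variance $1/d$. For $\|M\|\le1$ define $f,f_0\ge0$ by
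$$f(M)^2=\frac1{md}\sum_l\|[M,G_l]\|_F^2,\qquad f_0(M)^2=\frac2d\|M\|_F^2-2\Big(\frac{\operatorname{tr}M}d\Big)^2.$$
A direct computation gives $\mathbb Ef(M)^2=f_0(M)^2+O(1/d)$. Moreover, $f(M)$ is $\sqrt8/(d\sqrt m)$-Lipschitz in the underlying standard Gaussians. For large $d$, the probability that $f(M)<f_0(M)-1/50$ is thus at most $e^{-c'md^2}$, with $c'>0$ absolute.

The unit ball of the operator norm has a $1/100$-net of size at most $201^{d^2}$. With high probability all $\|G_l\|\le3$, and then $f$ and $f_0$ are respectively $6$- and $\sqrt2$-Lipschitz in $M$. So for a large fixed $m$ we can choose the $G_l$ with $\|G_l\|\le3$ and $f\ge f_0-1/10$ on the whole ball.

Up to an affine rescaling, let $R_1=\operatorname{diag}(1,\dots,m)\otimes I_d$, and let $R_2$ be block tridiagonal with diagonal blocks $G_l$ and off-diagonal blocks $I_d$. The bound on $[O,R_1]$ places $O$ within $C_m\epsilon_0\sqrt r$ of its block diagonal part $\operatorname{diag}(O_1,\dots,O_m)$ in Frobenius norm. The bound on $[O,R_2]$ then gives the same estimate for each $O_l-O_{l+1}$ and each $[O_l,G_l]$.

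Hence $\|O-I_m\otimes O_1\|_F\le C_m'\epsilon_0\sqrt r$ and $f(O_1)\le C_m'\epsilon_0$. It follows that $(\operatorname{tr}O/r)^2\ge1-1/200-C_m''\epsilon_0$, which proves the lemma for small $\epsilon_0$. ∎

**Theorem 2.** *Under Assumptions 1–2, if $k\ge2$ and $c(\kappa-1)^2>1$, then*
$$\liminf_{p\to\infty}\ \inf_\varphi\mathcal R_p(\varphi)>0.$$

*Proof.* All estimates below hold with probability tending to one. We use two standard facts about a standard Gaussian matrix $Z$ with $N$ columns.

- **(a)** If $Z$ has $r\le N$ rows, $r\to\infty$, and $B$ is symmetric and independent of $Z$, then $\|ZBZ^{\mathsf T}-(\operatorname{tr}B)I\|\le C\|B\|\sqrt{rN}$. This follows from the Hanson–Wright inequality and a net [20].
- **(b)** If $Z$ has $(y+o(1))N$ rows, then $\|Z^{\mathsf T}Z/N\|\to\lambda_y=(1+\sqrt y)^2$. For $\lambda>\lambda_y$, the quantity $N^{-1}\operatorname{tr}(\lambda-Z^{\mathsf T}Z/N)^{-1}$ has a limit $G(y,\lambda)$. This limit is continuous in $(y,\lambda)$ and tends to $1/(1+\sqrt y)$ as $\lambda\downarrow\lambda_y$ [21].

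Let $r\sim\epsilon p$ be a multiple of $m$, and let $V\in\mathbb R^{p\times r}$ have orthonormal columns. Take $R_1,R_2$ from Lemma 4 and $R_i=0$ for $i>2$. Define $\theta_\mu$ by
$$\Sigma_i=I+V\Omega_iV^{\mathsf T},\quad\Omega_i=(\kappa-1)(I-\epsilon_1R_i),\qquad\mu_1=\mu,\quad\mu_i=0\ \ (i\ge2),$$
and draw $\mu\sim\mathcal N(0,\alpha^2I/p)$. The small constants $\epsilon_1\le1/2$, $\epsilon$ and $\alpha$ are chosen in this order. In Steps 1–3, the data are generated from $U\theta_\mu$.

*Step 1: the subspace.* Among the centered vectors $x_a$, reserve two batches from task 1 and one from task 2, each of size a small fixed multiple of $p$. Since $\kappa>1+c^{-1/2}$, we can arrange that the number $N$ of remaining vectors satisfies $p/N\to y$ with $\kappa>1+\sqrt y$. Let $S$ be their pooled second moment matrix. By (b), fix $\lambda>\lambda_y$ with $\kappa G(y,\lambda)>1$.

We use the usual Schur complement argument for outliers [22]. If $\epsilon_1=0$, the nonzero eigenvalues of $S$ are those of $(\kappa Z_1^{\mathsf T}Z_1+Z_2^{\mathsf T}Z_2)/N$, where $Z_1$ and $Z_2$ are standard Gaussian with $r$ and $p-r$ rows. For small $\epsilon$, (a) and (b) give
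$$\frac\kappa NZ_1(\lambda-Z_2^{\mathsf T}Z_2/N)^{-1}Z_1^{\mathsf T}\succ I_r,$$
so $S$ has $r$ eigenvalues above $\lambda$. Restoring $\epsilon_1$, with the same underlying Gaussians, changes $S$ by $O(\epsilon_1)$ in norm, uniformly in $\epsilon$. Fix $\epsilon_1>0$ so that $r$ eigenvalues remain above $(\lambda+\lambda_y)/2$.

Let $\hat V$ contain the top $r$ eigenvectors of $S$, and let $A=(UV)^{\mathsf T}\hat V$. The compression of $S$ to the orthogonal complement of the range of $UV$ has norm at most $\lambda_y+o(1)$. Each unit vector $v$ in the range of $\hat V$ therefore satisfies
$$(\lambda+\lambda_y)/2\le v^{\mathsf T}Sv\le\lambda_y+o(1)+3\|S\|\,\|(UV)^{\mathsf T}v\|.$$
So the singular values of $A$ are at least some $\rho>0$ independent of $\epsilon$.

*Step 2: the orientation.* Let $S',S''$ (task 1) and $S'''$ (task 2) be the second moment matrices of the batches. By (a), applied to one batch at a time, the observable matrices
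$$\hat V^{\mathsf T}(S'-I)\hat V,\qquad\hat V^{\mathsf T}(S'''-I)\hat V,\qquad\hat V^{\mathsf T}(S'-I)(S''-I)\hat V$$
are within $C\sqrt\epsilon$ in norm of
$$M_1=A^{\mathsf T}\Omega_1A,\qquad M_2=A^{\mathsf T}\Omega_2A,\qquad M_3=A^{\mathsf T}\Omega_1^2A.$$
Here and below, $C$ does not depend on $\epsilon$. With the polar decomposition $A=O|A|$,
$$|A|^2=M_1M_3^{-1}M_1,\qquad O^{\mathsf T}\Omega_iO=|A|^{-1}M_i|A|^{-1}\quad(i=1,2).$$
All these matrices and their inverses are bounded independently of $\epsilon$. Substituting the symmetrized estimates thus gives an estimate $\hat A$ of $|A|$, and estimates of $O^{\mathsf T}R_1O$ and $O^{\mathsf T}R_2O$, with errors at most $C\sqrt\epsilon$.

Let $\hat O$ be an orthogonal matrix that best fits the last two estimates. Then $\|[O\hat O^{\mathsf T},R_i]\|\le C\sqrt\epsilon$, and Lemma 4 gives $|\operatorname{tr}O\hat O^{\mathsf T}|\ge r/2$ for small $\epsilon$. Hence, for a small fixed $\epsilon$, the matrix $\hat U=\hat V\hat A^{-1}\hat O^{\mathsf T}V^{\mathsf T}$ satisfies
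$$|\operatorname{tr}U^{\mathsf T}\hat U|\ge r/3,\qquad\|\hat U\|\le2/\rho.$$

*Step 3: the oracle.* The oracle knows $\mu$. It classifies with $v=\pm\hat U\mu$, choosing the sign so that $v^{\mathsf T}\hat\mu_1\ge0$. Given $U$, the matrix $\hat U$, the vector $\mu$ and the noise in $\hat\mu_1$ are independent. Concentration of quadratic forms gives $v^{\mathsf T}U\mu\ge\alpha^2\epsilon/4$ and $\|v\|\le3\alpha/\rho$. By (1),
$$\mathbb E_\mu\mathcal E^*(\theta_\mu)\le Q\Big(\frac{\alpha\epsilon\rho}{12\sqrt\kappa}\Big)+o(1).\tag{15}$$

*Step 4: any single classifier.* Under $\theta_\mu$, the posterior law of $\mu$ is a Gaussian $\mathcal N(\bar\mu,\bar C)$ with $\mathbb E\|\bar\mu\|^2\le\alpha^4n_1/p$. The two predictive laws of the test point are $\mathcal N(\pm\bar\mu,\Sigma_1+\bar C)$. Every $\varphi$ therefore satisfies
$$\mathbb E_\mu\mathcal E(\varphi,\theta_\mu)\ge\mathbb EQ(\|\bar\mu\|)\ge\frac12-\alpha^2\sqrt{\frac{c_1}{2\pi}}-o(1).\tag{16}$$
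The gain over $1/2$ is linear in $\alpha$ in (15) and quadratic in (16). For a small fixed $\alpha<L$, the two bounds differ by a positive constant, and $\theta_\mu\in\Theta_p$ with probability tending to one. ∎

### 3.3. Discussion about optimal multi-task learning

The lower bound of Theorem 1 applies to every invariant method, with no restriction on linearity, regularity or running time. It covers MTL-LSSVM with cross-validated hyperparameters and kernel machines based on inner products or distances. It also covers neural networks whose first layer is fully connected, initialized isotropically and trained by gradient descent. Below the threshold, none of them asymptotically improves on $\hat\varphi$ on any problem.

The oracle knows the relative position of the eigenvectors of $\Sigma_1,\dots,\Sigma_k$, which amounts to order $p^2$ parameters that cannot be estimated consistently. Below the threshold, only the limiting traces and mean overlaps matter. Above it, the remaining parameters can be used to locate the target mean, as in Theorem 2.

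Finally, rescaling the data of one task changes neither $\mathcal E^*$ nor the decisions of $\hat\varphi$. Theorem 1 thus only requires that each $\Sigma_i$ have condition number at most $\kappa$ and that $\|\mu_i\|^2\le L^2\lambda_{\min}(\Sigma_i)$.

## 4. APPLICATIONS

### 4.1. Application to isotropic tasks

If $\kappa=1$, Theorem 1 applies for all sample ratios. Here $T_i=z_i$, so words of positive degree are orthogonal to $\mu_1$ and to the $m_j$, and (3) is attained in $P_0$. With $M_{ij}=\lim\mu_i^{\mathsf T}\mu_j$,
$$q=\big[M\big(M+\operatorname{diag}(c_i^{-1})\big)^{-1}M\big]_{11}.$$
This is the supervised formula of [5].

### 4.2. Application to sources with uninformative labels

Let $\Sigma_1=I$ and $\|\mu_1\|^2=a>0$. For $i\ge2$, let $\mu_i=0$ and $\Sigma_i=I+\delta_i\mu_1\mu_1^{\mathsf T}/a$, with $0\le\delta_i\le\kappa-1$. Then $\mathsf B=\mathbb R$ and $\mathsf M=\mathbb R\mu_1$. The vectors generated by $m_2,\dots,m_k$ are orthogonal to $\mu_1$ and to those generated by $m_1$, so they can be discarded.

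Index words by sequences $\omega$ of tasks. Let $\delta_\omega$ be the $\delta_i$ of the last task in $\omega$, with $\delta_\emptyset=\delta_1=0$. The polynomials in the $T_i$ applied to $m_1$ are exactly the vectors
$$w=\sum_\omega h_\omega\sqrt{1+\delta_\omega}\,z_\omega\mu_1+c_1^{-1/2}\sum_\omega\Big(h_\omega-\sum_i\sqrt{c_i}\,\delta_ih_{\omega i}\Big)z_\omega g_1$$
with $h$ finitely supported. Let $E$ be the infimum of $\|w\|^2$ subject to $h_\emptyset=1$, so that $q=a^2/E$. Splitting according to the first task in $\omega$ gives
$$E=a+\min_{h_1,\dots,h_k}\Big\{c_1^{-1}\Big(1-\sum_i\sqrt{c_i}\,\delta_ih_i\Big)^2+\sum_i(E+a\delta_i)h_i^2\Big\}.$$
Hence $q=a\varrho$, where $\varrho$ is the unique solution in $(0,1)$ of
$$\frac\varrho{1-\varrho}=ac_1+\sum_{i\ge2}\frac{c_i\delta_i^2\varrho}{1+\delta_i\varrho}.$$

Restricted to sums $\sum_if_i(S_i)\hat\mu_i$ of single-task polynomial discriminants, the same computation gives $\varrho/(1-\varrho)=ac_1$. All the transfer therefore comes from mixed products such as $S_2S_3\hat\mu_1$. As $ac_1\to0$, these products multiply $q$ by $(1-\sum_ic_i\delta_i^2)^{-1}$, a factor that can be arbitrarily large below the threshold.

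## 5. CONCLUDING REMARKS

For Gaussian tasks with unknown, non-commuting covariances, the optimal way of relating the tasks can be learned from the data when $c(\kappa-1)^2<1$, and in general it cannot when $c(\kappa-1)^2>1$.

The critical case is not covered, and the proof gives no rate of convergence. Above the threshold, the upper bound $Q(\sqrt q)$ on the error of $\hat\varphi$ still holds, but the smallest attainable regret remains unknown. The lower bound also relies on Gaussian integration by parts. For the concentrated random vectors of [2], higher order moments may carry further information, and the optimal error is an open question.
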